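# Incompatibility with quantifiers

Claude

*Autonomous unpublished manuscript*

### Full abstraction and non-axiomatisability in cathoristic logic

**Abstract.** Brandom proposes that $\phi$ entails $\psi$ when everything incompatible with $\psi$ is incompatible with $\phi$. In the propositional cathoristic logic of Evans and Berger, this agrees with ordinary entailment. We study their quantified logic, over a countably infinite set of actions. There, sentences with the same incompatibles cannot always be exchanged under a modality. The entailments that survive in every context are exactly those valid in *tight* models, where every permitted action is performed and finite branching is uniformly bounded. Incompatibility is recursively enumerable, but Brandom's relation and its contextual part are both $\Pi^0_2$-complete, even for a single premise whose ordinary consequences are decidable. If negation is added as the minimal incompatible, by forcing clauses, validity becomes many-one equivalent to true arithmetic.

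## 1 Introduction

Jack is looking at Anne, and Anne is looking at George. Jack is married and George is not. Is a married person looking at an unmarried one? The answer to this puzzle, usually attributed to Levesque [13], is yes, whether Anne is married or not.

Cathoristic logic [7] can state the puzzle without negation. It has modalities $\langle a\rangle$, and an operator $!A$, called *tantum*, which restricts the permitted actions to the finite set $A$. Writing $\langle a\,b\rangle$ for $\langle a\rangle\langle b\rangle$, the premise is

$$\langle \mathit{spouse\ jack\ jill}\rangle\land\langle \mathit{spouse\ anne}\rangle\land\langle \mathit{spouse\ george}\rangle!\emptyset\land\langle \mathit{sees\ jack\ anne}\rangle\land\langle \mathit{sees\ anne\ george}\rangle.$$

The conclusion needs the quantifiers of [7, §10]:

$$\exists x\exists y\exists z.\,(\langle \mathit{spouse}\ x\ z\rangle\land\langle \mathit{sees}\ x\ y\rangle\land\langle \mathit{spouse}\ y\rangle!\emptyset).$$

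The inference is not valid, because a model may neither give Anne a spouse nor forbid her one. Yet whatever rules out the conclusion also rules out the premise.

For Brandom [3], that is what entailment consists in. The content of a sentence is the set of sentences incompatible with it, and entailment is inclusion of contents. A logic satisfies *Brandom's constraint* if its own entailment agrees with this one. Evans and Berger establish the constraint for propositional cathoristic logic [7, §6.6], but do not consider it for the quantified logic. Anne shows that it fails there. This paper asks what consequence relation the incompatibilities of the quantified logic do determine.

### 1.1 Incompatibility and context

One might expect that the only missing ingredient is reasoning by cases. A second example shows otherwise:

> Everyone has exactly one partner, and partnership is mutual. Therefore someone is their own partner.

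This is plainly a bad inference. Under a suitable formalisation, however, it passes Brandom's test. A sentence names only finitely many people, and without negation it cannot prevent two unnamed partners from being the same person.

The inference stops passing the test when both sentences are placed under a modality, because an objector then has room to record, elsewhere in the model, who differs from whom. So there are two relations to understand: Brandom's relation $\models_I$, and the part $\models_C$ of it that holds in every context.

### 1.2 What incompatibility determines

The set of actions is countably infinite throughout. We prove the following.

- Incompatibility sets are not compositional (Theorem 1).
- The relation $\models_C$ is entailment over tight models, and one modality distinguishes as much as all contexts together (Theorem 2).
- Neither $\models_I$ nor $\models_C$ has a sound and complete effective proof system. This holds even for one premise whose ordinary consequences are decidable (Theorem 3).
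- Allowing at most $k$ alternatives in a tantum, for fixed $k\ge2$, makes $\models_C$ recursively enumerable. It leaves $\models_I$ as hard as before (Theorem 4).
- Restricting the class of models restores Brandom's constraint without changing incompatibility (Theorem 5). By Theorem 3, every such repair loses axiomatisability.
- With negation defined from incompatibility by forcing, validity is exactly as hard as true arithmetic (Theorem 6).

### 1.3 Outline

Sections 2 and 3 give the background and definitions. Section 4 treats the partner example, and Section 5 characterises $\models_C$. Section 6 proves the hardness results, and Section 7 adds negation. Sections 8 and 9 discuss related work and open problems. Routine proofs are in the appendix.

## 2 Mathematical preliminaries

**Computability.** We write r.e. for recursively enumerable. Completeness refers to many-one reductions. The set $\mathrm{Tot}$ of indices of Turing machines that halt on all positive inputs is $\Pi^0_2$-complete [18]. *True arithmetic* is the first-order theory of $(\mathbb N,+,\cdot)$.

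**Arithmetic.** The theory $\mathrm{PA}^-$ of non-negative parts of discretely ordered rings is finitely axiomatised. Each of its models has $\mathbb N$ as an initial segment and satisfies all true $\Sigma_1$ sentences [12, Ch. 2]. We add the axiom that every element has the form $2y$ or $2y+1$.

We write arithmetic without identity or function symbols, using relation symbols $\mathit{Eq},\mathit{Zero},\mathit{One},\mathit{Le},\mathit{Add},\mathit{Mul}$. Formulae in this language are called *arithmetical*. The sentence $\mathrm{Ar}$ says that $\mathit{Eq}$ is a congruence whose quotient is a model of the theory above. In a model of $\mathrm{Ar}$, the *value* $|x|$ of an element is its class. An arithmetical formula holds of elements exactly when it holds of their values. A value is *standard* if it lies in $\mathbb N$.

Let $\mathrm{Div}_n(x)$ say that $x$ is positive and that machine $n$ does not halt on $x$, with halting expressed by a $\Sigma_1$ formula. If $n\notin\mathrm{Tot}$, then $\mathrm{Div}_n$ holds of some number in $\mathbb N$. If $n\in\mathrm{Tot}$, then in any model of $\mathrm{Ar}$ it holds only of elements with non-standard value.

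**Unary functions.** The weak monadic second-order theory of one unary function is decidable [17]. That language can say that the universe is infinite. So we can decide whether a first-order sentence holds in all infinite structures with one unary function, or equivalently in all countably infinite ones.

## 3 Quantified cathoristic logic

### 3.1 Syntax

Fix a countably infinite, effectively enumerated set $\Sigma$ of *actions*, two of which are called $0$ and $1$.

**Definition 1.** A *term* $t$ is a variable or an action. With $A$ ranging over finite sets of terms, the *formulae* are

$$\phi\ ::=\ \top\ \mid\ \phi\land\psi\ \mid\ \langle t\rangle\phi\ \mid\ !A\ \mid\ \exists x.\phi\ \mid\ \forall x.\phi .$$

A *sentence* has no free variables. The *width* of a formula is the largest number of terms in any of its tantum operators, or $0$ if there are none.

For a word $w=t_1\dots t_n$ of terms, $\langle w\rangle\phi$ abbreviates $\langle t_1\rangle\cdots\langle t_n\rangle\phi$, and $\langle w\rangle$ abbreviates $\langle w\rangle\top$. The formulae $\langle w\rangle$ and $\langle w\rangle!A$ are the *atoms* of length $n$. An atom without variables is *ground*. We also write

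$$[t]\ =\ \langle t\rangle!\emptyset\ \land\ !\{t\}.$$

This says that $t$ is the only action, and that nothing follows it.

### 3.2 Semantics

The models of [7] are deterministic transition systems with labelled states. Unfolding preserves truth, so we work with trees.

**Definition 2.** A *model* $\mathfrak M=(T,\lambda)$ consists of a non-empty prefix-closed set $T\subseteq\Sigma^*$ and a *label* $\lambda(w)\subseteq\Sigma$ for each $w\in T$. Each label is finite or equal to $\Sigma$, and contains $\mathsf{out}(w)=\{a\mid wa\in T\}$.

Write $\mathfrak M/w$ for the model rooted at $w$. Then $\mathfrak M\models\langle a\rangle\phi$ iff $a\in T$ and $\mathfrak M/a\models\phi$, and $\mathfrak M\models\ !A$ iff $\lambda(\varepsilon)\subseteq A$. Truth and conjunction are as usual, and quantifiers range over $\Sigma$. We write $\phi\models\psi$ if every model of $\phi$ satisfies $\psi$.

**Definition 3.** A model is *$k$-tight* if, for every $w\in T$, we have $\lambda(w)=\mathsf{out}(w)$, and this set either is $\Sigma$ or has at most $k$ elements. It is *tight* if it is $k$-tight for some $k$.

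The next four lemmas are proved in the appendix. A map $\pi:\Sigma\to\Sigma$ acts on words, sets and formulae by renaming actions.

**Lemma 1.** *Every formula can be effectively converted, without increasing its width or adding actions, to an equivalent* normal form*: a quantifier prefix followed by a conjunction of atoms.*

**Lemma 2.** *Let $\pi:\Sigma\to\Sigma$ be surjective. Suppose $\mathfrak M\models\alpha$ implies $\mathfrak N\models\pi\alpha$ for all ground atoms $\alpha$ of width at most $k$. Then the same holds for all sentences of width at most $k$.*

**Lemma 3.** *Let $G$ be a set of ground atoms whose finite subsets are satisfiable. Let $T$ consist of $\varepsilon$ and the prefixes of the words in $G$, and let $\lambda(w)=\bigcap\{A\mid\langle w\rangle!A\in G\}$, where the empty intersection is $\Sigma$. Then $(T,\lambda)$ is a model of $G$, called its* least model*. Every sentence true in it is true in all models of $G$.*

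**Lemma 4.** *Entailment is r.e. So is entailment over $k$-tight models, uniformly in $k$.*

### 3.3 Incompatibility entailment

**Definition 4.** Two sentences are *incompatible* if they have no common model, and $\mathcal I(\phi)$ is the set of sentences incompatible with $\phi$. A *context* $C[\cdot]$ is a sentence with a hole in place of one occurrence of $\top$. For sentences $\phi$ and $\psi$, put

$$\phi\models_I\psi\ \text{ iff }\ \mathcal I(\psi)\subseteq\mathcal I(\phi),\qquad\qquad\phi\models_C\psi\ \text{ iff }\ C[\phi]\models_I C[\psi]\text{ for all }C.$$

Thus $\phi\models_I\psi$ says that every sentence compatible with $\phi$ is compatible with $\psi$. All connectives are monotone, so $\models$ is contained in $\models_C$, which is contained in $\models_I$.

In the *fragment of width $k$* we make the same definitions, but all sentences and contexts, including the members of $\mathcal I(\phi)$, must have width at most $k$.

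Incompatibility is r.e. by Lemma 4, since it amounts to entailment of $\langle0\rangle\land\ !\emptyset$. It follows that $\models_I$ and $\models_C$ are $\Pi^0_2$, in the full language and in each fragment.

## 4 Incompatibility sets are not compositional

We formalise the partner example by

$$\phi=\forall x\exists y.(\langle x\rangle[y]\land\langle y\,x\rangle),\qquad\qquad\psi=\exists x.\langle x\,x\rangle.$$

**Theorem 1.** *For these sentences, $\mathcal I(\phi)=\mathcal I(\phi\land\psi)$, but $\mathcal I(\langle a\rangle\phi)\ne\mathcal I(\langle a\rangle(\phi\land\psi))$ for every action $a$. Moreover $\phi\models_I\psi$ and $\phi\not\models_C\psi$.*

The proof identifies actions with one another. Let $h$ be an involution of $\Sigma$, let $U\subseteq\Sigma$ be closed under $h$, and let $K$ be a finite set of actions disjoint from $U$. There is a surjection $\pi:\Sigma\to\Sigma$ that fixes $K$ pointwise and satisfies

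$$\pi x=\pi y\quad\text{iff}\quad x=y,\ \text{ or }\ x\in U\text{ and }y=hx.$$

Indeed, the classes of this equivalence outside $K$ can be matched bijectively with $\Sigma\setminus K$. We call $\pi$ a *gluing of $U$ that fixes $K$*.

**Lemma 5.** *Let $\pi:\Sigma\to\Sigma$ be a surjection that* respects *$\mathfrak M$, meaning that $\pi v=\pi w$ implies $\pi\lambda(v)=\pi\lambda(w)$ for $v,w\in T$. Then there is a model $\pi\mathfrak M$ such that $\mathfrak M\models\xi$ implies $\pi\mathfrak M\models\pi\xi$ for every sentence $\xi$.*

*Proof.* Take the tree $\pi T$, and label $\pi w$ with $\pi\lambda(w)$. These labels are well defined, and each is finite or $\Sigma$. A successor of $\pi w$ has the form $\pi(va)$ with $va\in T$ and $\pi v=\pi w$, so $\pi a$ belongs to the label of $\pi w$. True ground atoms are sent to true ground atoms, and Lemma 2 applies. ∎

*Proof of Theorem 1.* Let $\mathfrak M\models\phi\land\xi$. Then there is an involution $h$ such that $T$ consists of the words $\varepsilon$, $x$ and $x\,(hx)$ for $x\in\Sigma$, with labels $\Sigma$, $\{hx\}$ and $\emptyset$ respectively.

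Choose $u$ so that neither $u$ nor $hu$ occurs in $\xi$. Let $\pi$ be a gluing of $\{u,hu\}$ that fixes the actions of $\xi$. It respects $\mathfrak M$, so $\pi\mathfrak M$ satisfies $\phi\land\xi$. It also satisfies $\langle\pi u\ \pi u\rangle$, and hence $\psi$. This proves $\mathcal I(\phi)=\mathcal I(\phi\land\psi)$ and $\phi\models_I\psi$.

Now choose an action $e\ne a$, and consider

$$\forall x\exists y.(\langle a\,x\rangle!\{y\}\land\langle e\,x\,y\,0\rangle\land\langle e\,x\,x\rangle!\emptyset).$$

The last two conjuncts force $y$ to differ from $x$, so this sentence is incompatible with $\langle a\rangle\psi$. It is compatible with $\langle a\rangle\phi$. To see this, put an involution without fixed points below $a$. Below $e$, put the words $xy0$ for distinct $x,y$, and the words $xx$ with label $\emptyset$. ∎

## 5 Full abstraction

### 5.1 Semantic characterisation of contextual entailment

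**Theorem 2 (Full abstraction).** *For sentences $\phi,\psi$ and any action $a$, the following are equivalent.*

1. *$\phi\models_C\psi$.*
2. *$\langle a\rangle\phi\models_I\langle a\rangle\psi$.*
3. *Every tight model of $\phi$ satisfies $\psi$.*

*For each $k\ge2$, the same holds in the fragment of width $k$, with "$k$-tight" in place of "tight".*

We use two lemmas, proved in Section 5.3. The first says that tight models witness all compatibilities. The second says that falsity in a tight model can be asserted from outside it.

**Lemma 6.** *Every satisfiable sentence of width at most $k$ has a $k$-tight model.*

**Lemma 7.** *Given $\psi$, $a$ and $k\ge2$, there is a sentence $\xi$ of width at most $k$ that is incompatible with $\langle a\rangle\psi$ and has the following property. Every $k$-tight model that falsifies $\psi$ equals $\mathfrak M/a$ for some model $\mathfrak M$ of $\xi$.*

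*Proof of Theorem 2.* Statement (2) is an instance of (1).

If (3) fails, some $k$-tight model, with $k\geq 2$, satisfies $\phi$ but not $\psi$. The sentence of Lemma 7 is then incompatible with $\langle a\rangle\psi$ and compatible with $\langle a\rangle\phi$. So (2) fails.

Assume (3), and let $\xi$ be compatible with $C[\phi]$. By Lemma 6 they have a common tight model. Subtrees of a $k$-tight model are $k$-tight, and all connectives are monotone. By induction on $C$, this model satisfies $C[\psi]$. So (1) holds.

The bounds in the two lemmas give the statement for the fragment of width $k$. ∎

### 5.2 Eliminating disjunction

To deny a conjunction we need disjunction. We obtain it from a table for the conditional, which can divert an unwanted atom to a subtree where it is trivially true.

Given $d$, choose distinct actions $c,u_0,\dots,u_{d-1}$, and let $\sigma_d$ be

$$\langle c\rangle!\{0,1\}\ \land\ \forall x\forall y.(\langle c\,1\,x\,y\rangle[x]\land\langle c\,0\,x\,y\rangle[y])\ \land\ \bigwedge_{n<d}\forall x_1\dots\forall x_n.\langle u_n\,x_1\dots x_n\rangle!\emptyset .$$

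This sentence has width 2. It determines the subtrees at $c$ and at the $u_n$, which are 2-tight, and it constrains no other subtree.

A *positive combination* is a formula built from atoms of length at least 1, using $\land$, $\exists$, $\forall$ and classical $\lor$.

**Lemma 8.** *Let $\theta$ be a positive combination whose atoms have length at most $d$. We can compute a cathoristic formula $\theta^\circ$, of the same width, that is equivalent to $\theta$ in all models of $\sigma_d$.*

*Proof.* In such a model, $\langle c\,v\,x\,y\,z\rangle$ holds iff either $v=1$ and $z=x$, or $v=0$ and $z=y$. For a term $v$, define $\theta^v$ as follows. Here $\alpha$ is an atom of length $n$, $Q$ is a quantifier, and bound variables are kept fresh.

$$\begin{aligned}
(\langle t\rangle\alpha)^v&=\exists z.(\langle c\,v\,t\,u_n\,z\rangle\land\langle z\rangle\alpha)\\
(\theta_1\land\theta_2)^v&=\theta_1^v\land\theta_2^v\\
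(Qx.\theta)^v&=Qx.\theta^v\\
(\theta_1\lor\theta_2)^v&=\exists s\exists q\exists r.(\langle c\,s\,v\,0\,q\rangle\land\langle c\,s\,0\,v\,r\rangle\land\theta_1^q\land\theta_2^r).
\end{aligned}$$

We claim, by induction, that $\theta^0$ is true and that $\theta^1$ is equivalent to $\theta$. In the first clause $z$ is $t$ when $v=1$. It is $u_n$ when $v=0$, and every instance of $\langle u_n\rangle\alpha$ is true. In the last clause $(q,r)$ ranges over $(v,0)$ and $(0,v)$. The other clauses are immediate. Take $\theta^\circ=\theta^1$. ∎

### 5.3 Proofs of Lemmas 6 and 7

*Proof of Lemma 6.* Let $(T,\lambda)$ satisfy the sentence. For $w\in\Sigma^*$, put $\mu(w)=\lambda(w)$ if $w\in T$ and $\lambda(w)$ has at most $k$ elements. Otherwise put $\mu(w)=\Sigma$.

Take all words $a_1\dots a_n$ with $a_{i+1}\in\mu(a_1\dots a_i)$ for every $i<n$, and label them by $\mu$. This model is $k$-tight. It contains $T$ and keeps every label of size at most $k$. Now apply Lemma 2 with $\pi$ the identity. ∎

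*Proof of Lemma 7.* Choose $e$, $c$ and the $u_n$ distinct from each other and from $a$. Write $s\not\approx t$ for the atom $\langle e\,s\,t\,0\rangle$, and let $\iota$ be $\forall x.\langle e\,x\,x\rangle!\emptyset$. In a model of $\iota$, the relation $\not\approx$ holds only between distinct actions.

For each atom $\alpha$, define a positive combination $\overline\alpha$:

$$\begin{aligned}
\overline{\langle t_1\dots t_n\rangle}&=\bigvee_{i<n}\exists y_1\dots\exists y_k.\Big(\langle a\,t_1\dots t_i\rangle!\{y_1,\dots,y_k\}\land\bigwedge_{j}y_j\not\approx t_{i+1}\Big),\\
\overline{\langle w\rangle!A}&=\overline{\langle w\rangle}\ \lor\ \exists y.\Big(\langle a\,w\,y\rangle\land\bigwedge_{t\in A}y\not\approx t\Big).
\end{aligned}$$

An empty disjunction is read as $0\not\approx0$, and an empty conjunction is omitted. Obtain $\overline\psi$ from the normal form of $\psi$ by exchanging $\forall$ with $\exists$, replacing $\land$ by $\lor$, and replacing each atom $\alpha$ by $\overline\alpha$. For large enough $d$, let

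$$\xi=\sigma_d\land\iota\land(\overline\psi)^\circ .$$

In a model of $\iota$, if an instance of $\overline\alpha$ holds, then the corresponding instance of $\langle a\rangle\alpha$ fails. This uses only the inclusion $\mathsf{out}(w)\subseteq\lambda(w)$. Hence $\xi$ is incompatible with $\langle a\rangle\psi$.

Let $\mathfrak N$ be $k$-tight and falsify $\psi$. Form $\mathfrak M$ with root label $\Sigma$, with $\mathfrak N$ below $a$, and with the subtrees required by $\sigma_d$. Below $e$, put a tree that makes $\iota$ true and makes $\not\approx$ exactly inequality. We check that whenever a ground atom $\alpha$ fails in $\mathfrak N$, the formula $\overline\alpha$ holds in $\mathfrak M$.

*Case 1: the word $w$ of $\alpha$ is absent from $\mathfrak N$.* Take the longest prefix of $w$ that is present. By tightness, its label omits the next letter of $w$, and so has at most $k$ elements. List these as $y_1,\dots,y_k$, padding with actions other than that letter.

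*Case 2: $\alpha$ is $\langle w\rangle!A$, and $w$ is present with $\lambda(w)\not\subseteq A$.* By tightness, $wy$ is present for some $y\notin A$.

Therefore $\mathfrak M\models\overline\psi$, and $\mathfrak M\models\xi$ by Lemma 8. ∎

### 5.4 Examples

In a tight model, the state $\mathit{spouse\ anne}$ either has a successor or has label $\emptyset$. So the inference about Anne belongs to $\models_C$. It fails in the least model of its premise. Together with Theorem 1, this shows that $\models$, $\models_C$ and $\models_I$ are all different.

The uniform bound in Definition 3 cannot be dropped. Write $x>y$ for $\langle r\,x\,y\,0\rangle$ and $x\not>y$ for $\langle r\,x\,y\rangle!\emptyset$. These two atoms exclude each other. Let $\theta$ be the conjunction of

$$\forall x.\,x\not>x,\qquad\forall y\exists x.\,x>y,\qquad\forall x\forall y\forall z.(x\not>y\lor y\not>z\lor x>z),\qquad\forall x\forall y.(x\not>y\lor\langle g\,x\,y\rangle).$$

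In any model of $\theta$, the relation $>$ is a strict partial order without maximal elements, so the sets $\mathsf{out}(gx)$ have no common finite bound. Theorem 2 gives

$$\sigma_4\land\theta^\circ\ \models_C\ \exists x\forall y.\langle g\,x\,y\rangle.$$

But ordering $\Sigma$ like $\mathbb N$, with $\mathsf{out}(gx)=\{y\mid x>y\}$, gives a countermodel in which $\lambda=\mathsf{out}$ everywhere.

## 6 Non-axiomatisability

There are two separate obstacles to a proof system. The first is that a tantum lists finitely many alternatives, but arbitrarily many. The second is gluing, which remains when the width is bounded.

### 6.1 A premise with decidable consequences

**Theorem 3.** *There is a sentence $\phi$ such that $\{\psi\mid\phi\models\psi\}$ is decidable, while $\{\psi\mid\phi\models_C\psi\}$ and $\{\psi\mid\phi\models_I\psi\}$ are both $\Pi^0_2$-complete.*

*Proof.* Regard the arithmetical relation symbols $R$ as new actions, and take further actions $a,b,f,g$. Let $\phi=\langle a\rangle\phi_0$, where

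$$\phi_0=\sigma_5\ \land\ \bigwedge_R\forall\bar x.\langle R\,\bar x\rangle\ \land\ \forall x\exists y.(\langle f\,x\,y\rangle\land\langle g\,y\rangle),$$

and the length of $\bar x$ is the arity of $R$.

*Decidability.* The sentence $\phi$ has a normal form with prefix $\forall x\exists y\forall\bar z$. For $F:\Sigma\to\Sigma$, let $G_F$ be the set of instances of its atoms in which $y=F(x)$. Each $G_F$ is satisfiable, and a model satisfies $\phi$ iff it satisfies some $G_F$. By Lemma 3, $\phi\models\psi$ iff $\psi$ holds in the least model of every $G_F$.

For words $w$ of a given length, Lemma 3 defines the relations $w\in T$ and $z\in\lambda(w)$ by first-order formulae over $(\Sigma,F)$ with constants. These formulae do not depend on $F$. So the normal form of $\psi$ translates effectively into a first-order sentence about $F$. Replace its constants by universally quantified, pairwise distinct variables. By Section 2, we can decide whether the result holds for all $F$.

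*Hardness.* In a tight model of $\phi_0$, exactly one of

$$R^+(\bar x)=\exists z.\langle R\,\bar x\,z\rangle,\qquad\qquad R^-(\bar x)=\langle R\,\bar x\rangle!\emptyset$$

holds of each tuple. Let $\mathfrak A$ be the structure on $\Sigma$ in which $R$ is interpreted by $R^+$.

For an arithmetical formula $\chi$, form the positive combination $\chi^\pm$ by passing to negation normal form and replacing the literals $R$ and $\neg R$ by $R^+$ and $R^-$. In a tight model of $\phi_0$, it expresses the truth of $\chi$ in $\mathfrak A$. Let

$$\theta_n=\big(\neg(\mathrm{Ar}\land\mathrm{Div}_n(b))\big)^\pm\ \lor\ \exists x\exists y.(\mathit{Le}^+(x,b)\land\langle f\,x\,y\rangle\land\mathit{Eq}^-(x,y))\ \lor\ \forall y.\langle g\,y\rangle .$$

Its atoms have length at most 5. We show that $\theta_n$ holds in all tight models of $\phi_0$ iff $n\in\mathrm{Tot}$.

*Case $n\in\mathrm{Tot}$.* Suppose the first two disjuncts fail in a tight model of $\phi_0$. Then $\mathfrak A\models\mathrm{Ar}$ and $|b|$ is non-standard. For each $x$ with $|x|\le|b|$, the last conjunct of $\phi_0$ supplies some $y\in\mathsf{out}(g)$ with $\langle f\,x\,y\rangle$. The second disjunct fails, so $|y|=|x|$. Thus $\mathsf{out}(g)$ is infinite. By tightness it is $\Sigma$, and the third disjunct holds.

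*Case $n\notin\mathrm{Tot}$.* Copy $\mathbb N$ onto $\Sigma$ so that $\mathrm{Div}_n(b)$ holds. Build a tree from the subtrees required by $\sigma_5$ and the prefixes of the following words:

- $R\,\bar x$ for all $\bar x$, and $R\,\bar x\,0$ whenever $R(\bar x)$ is true;
- $f\,x\,\min(x,b)$ for all $x$;
- $g\,y$ for all $y\le b$.

Put $\lambda=\mathsf{out}$. This is a tight model of $\phi_0$, and all three disjuncts fail in it.

By Lemma 8 and Theorem 2, $n\in\mathrm{Tot}$ iff $\phi_0\models_C\theta_n^\circ$. That implies $\phi\models_C\langle a\rangle\theta_n^\circ$, which implies $\phi\models_I\langle a\rangle\theta_n^\circ$, which by Theorem 2 implies $\phi_0\models_C\theta_n^\circ$. So both sets are $\Pi^0_2$-hard. The upper bounds were noted in Section 3.3. ∎

**Corollary 1.** *Suppose a semantics for quantified cathoristic logic over $\Sigma$ has the incompatible pairs of Definition 4 and satisfies Brandom's constraint. Then no r.e. proof system is sound and complete for it.*

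*Proof.* Its entailment relation is $\models_I$. ∎

### 6.2 Bounded width

**Theorem 4.** *Let $k\ge2$. In the fragment of width $k$, the relation $\models_C$ is r.e., but $\models_I$ is $\Pi^0_2$-complete, even for one fixed conclusion.*

The next lemma, proved in Section 6.3, lets incompatibility tell standard numbers from non-standard ones.

**Lemma 9.** *There are a sentence $\Phi$ of width 2, a formula $\nu(y)$ without tantum, and a computable translation $\chi\mapsto\chi^\#$ from arithmetical formulae to formulae without tantum, with the following properties.*

1. *Every model $\mathfrak M$ of $\Phi$ carries a model $\mathfrak A$ of $\mathrm{Ar}$ with universe $\Sigma$. The formula $\chi^\#$ holds of given actions in $\mathfrak M$ iff $\chi$ holds of them in $\mathfrak A$.*
2. *For each action $b\notin\{0,1\}$ and each $m\ge1$, there is a model of $\Phi$ in which all values are standard and $|b|=m$.*
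3. *If $\mathfrak M\models\Phi$ and $|b|$ is standard, then $\mathfrak M\not\models\nu(b)$.*
4. *If $\mathfrak M\models\Phi$ and $|b|$ is non-standard, then $\nu(b)$ is compatible with every sentence true in $\mathfrak M$.*

*Proof of Theorem 4.* The first claim follows from Theorem 2 and Lemma 4. For the second, fix $b\notin\{0,1\}$. We show that

$$n\in\mathrm{Tot}\quad\text{iff}\quad\Phi\land\mathrm{Div}_n(b)^\#\ \models_I\ \nu(b).$$

Let $n\in\mathrm{Tot}$, and let $\xi$ be compatible with the premise. In a common model $|b|$ is non-standard, so $\xi$ is compatible with $\nu(b)$ by (4).

Otherwise $\mathrm{Div}_n(m)$ holds in $\mathbb N$ for some $m\ge1$. Let $\chi(x)$ say that $x$ has value $m$. The sentence $\Phi\land\chi(b)^\#$ has width 2. It is compatible with the premise by (2), and incompatible with $\nu(b)$ by (3). ∎

### 6.3 Proof of Lemma 9

The idea is to give each action a partner of the same value. Gluing two partners will force us to glue their predecessors too. The partners of value zero are named, and so cannot be glued. Gluing is therefore possible only where taking predecessors never reaches zero.

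**The tables.** We use tables $\mathsf h$, $\mathsf p$, $\mathsf{nand}$, and one table $\mathsf R$ for each arithmetical relation symbol $R$. Number them $0,\dots,\ell-1$, and give table $i$ the address $0^i1$. Inside a modality, the name of a table stands for its address. Consider the following sentences.

(a) $\langle0^\ell\rangle!\emptyset$, and $\langle0^i\rangle!\{0,1\}$ for $i<\ell$.

(b) $\forall x\exists y.(\langle\mathsf h\,x\rangle[y]\land\langle\mathsf h\,y\,x\rangle)$ and $\langle\mathsf h\,0\,1\rangle$.

(c) $\forall x\exists y\exists z\exists z'.(\langle\mathsf p\,x\rangle[y]\land\langle\mathsf h\,x\,z\rangle\land\langle\mathsf h\,y\,z'\rangle\land\langle\mathsf p\,z\,z'\rangle)$.

(d) $\langle\mathsf{nand}\rangle!\{0,1\}$, $\langle\mathsf{nand}\ i\rangle!\{0,1\}$ and $\langle\mathsf{nand}\ i\,j\rangle[1-ij]$, for $i,j\in\{0,1\}$.

(e) $\forall\bar x\exists y.\langle\mathsf R\,\bar x\rangle([y]\land\ !\{0,1\})$, for each $R$.

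(f) $\forall\bar x\exists z\exists y.(\langle\mathsf h\,x_i\,z\rangle\land\langle\mathsf R\,\bar x\,y\rangle\land\langle\mathsf R\,\bar x'\,y\rangle)$, for each $R$ and each argument place $i$. Here $\bar x'$ is $\bar x$ with $z$ in place of $x_i$.

A model of (a)–(f) consists of the address states, the truth table of the Sheffer stroke, and the tables of:

- an involution $h$ that exchanges $0$ and $1$;
- a map $p$ that commutes with $h$;
- the characteristic functions of a structure $\mathfrak A$ on $\Sigma$, whose relations are invariant under applying $h$ to any one argument.

The model has no other states, and $\lambda=\mathsf{out}$ everywhere. Conversely, any such $h$, $p$ and $\mathfrak A$ give a model of (a)–(f).

**The translation.** Write $\chi$ in prenex form $\bar Q\bar y.\beta$, with $\beta$ built from atomic formulae by the Sheffer stroke. Take a new variable $z_\gamma$ for each subformula $\gamma$ of $\beta$, and put

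$$\chi^\#=\bar Q\bar y\,\exists\bar z.\Big(\bigwedge_{\gamma=R(\bar t)}\langle\mathsf R\,\bar t\,z_\gamma\rangle\ \land\bigwedge_{\gamma=\gamma'|\gamma''}\langle\mathsf{nand}\ z_{\gamma'}z_{\gamma''}z_\gamma\rangle\ \land\ \langle\mathsf{nand}\ 0\,0\,z_\beta\rangle\Big).$$

The first two conjunctions make $z_\gamma$ the truth value of $\gamma$ in $\mathfrak A$. The last atom says that $z_\beta$ is $1$.

**The sentence.** Let $\mathit{Succ}(y,x)$ express $|x|=|y|+1$. Let $\Phi$ be the conjunction of (a)–(f), $\mathrm{Ar}^\#$, and the following.

(g) $\forall x\exists y.(\langle\mathsf p\,x\,y\rangle\land(\mathit{Zero}(x)\lor\mathit{Succ}(y,x))^\#)$.

(h) $\forall x\exists y\exists z.(\langle\mathsf h\,x\rangle!\{0,y\}\land\langle\mathsf h\,y\rangle!\{0,z\}\land(\neg\mathit{Zero}(z))^\#)$.

Sentence (g) says that $|px|=|x|-1$ whenever $|x|$ is non-zero. Sentence (h) says that only the actions $0$ and $1$ can have value zero. Indeed, for $x\notin\{0,1\}$ it forces $y=hx$ and $z=x$. For $x\in\{0,1\}$ it is witnessed by $y=1$ and any $z$ of non-zero value. Note also that $|hx|=|x|$, by the invariance of $\mathit{Eq}$. Finally, put

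$$\nu(y)=\exists x.(\langle\mathsf h\,x\,x\rangle\land\langle\mathsf{Le}\ x\,y\,1\rangle).$$

**Verification.** Property (1) holds by construction.

For (2), identify $\Sigma$ with $\mathbb N\times\{0,1\}$, so that the actions $0$, $1$ and $b$ become $(0,0)$, $(0,1)$ and $(m,0)$. Interpret arithmetic on the first coordinate, let $h$ flip the second, and put $p(n,i)=(\max(n-1,0),i)$.

For (3), we show by induction that no $x$ of standard value is fixed by $h$. If the value is zero, then $x\in\{0,1\}$, and $h$ moves $x$. If $|x|=n+1$ and $hx=x$, then $hpx=phx=px$, while $|px|=n$. This contradicts the induction hypothesis. Every value below a standard value is standard, so (3) follows.

For (4), let $\mathfrak M\models\xi$, and let $K$ consist of $0$, $1$, $b$ and the actions of $\xi$. Put $b_0=|b|$ and $b_{j+1}=\lfloor b_j/2\rfloor$. Every $b_j$ is non-standard, and so is every difference $b_j-b_{j+1}$. Hence the sets

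$$B_j=\{b_j-i\mid i\in\mathbb N\}$$

are pairwise disjoint. Choose $j$ so that $B_j$ contains the value of no member of $K$, and let $U=\{x\mid|x|\in B_j\}$. This set is non-empty, closed under $h$ and $p$, and disjoint from $K$. Let $\pi$ be a gluing of $U$ that fixes $K$.

We check that $\pi$ respects $\mathfrak M$. Suppose $v,w\in T$ are distinct and $\pi v=\pi w$. Neither $0$ nor $1$ is glued to another action. So $v$ and $w$ lie at the same level of the same table, which is $\mathsf h$, $\mathsf p$ or some $\mathsf R$. Their labels are both $\Sigma$, or both $\emptyset$, or both singletons containing an entry of that table. In the last case:

- for $\mathsf R$, the entries are equal, by invariance;
- for $\mathsf h$, the arguments are $x$ and $hx$ with $x\in U$, and the entries $hx$ and $x$ are glued;
- for $\mathsf p$, the arguments are again $x$ and $hx$, and the entries $px$ and $hpx$ are glued because $px\in U$.

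By Lemma 5, $\pi\mathfrak M\models\xi$. For $x\in U$, the model $\mathfrak M$ satisfies $\langle\mathsf h\ x\ hx\rangle\land\langle\mathsf{Le}\ x\,b\,1\rangle$. Hence $\pi x$ witnesses $\nu(b)$ in $\pi\mathfrak M$. ∎

## 7 Incompatibility and negation

Brandom and Peregrin treat the negation of a sentence as its minimal incompatible, which is entailed by exactly the claims incompatible with that sentence [3, 16]. Their accounts are propositional. We extend the idea to quantifiers by recursion, so that every clause ultimately refers only to negation-free sentences. The resulting clauses are those of Robinson's weak finite forcing [1, 11].

### 7.1 Syntax and semantics

**Definition 5.** *Extended formulae* are generated from cathoristic formulae by $\neg$, $\land$ and $\forall$. A *position* is a satisfiable cathoristic sentence. A position $\rho'$ *extends* $\rho$ if $\rho'\models\rho$. For extended sentences, define $\rho\Vdash\theta$, read "$\rho$ forces $\theta$", as follows.

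- If $\theta$ is negation-free, $\rho\Vdash\theta$ iff $\rho\models_I\theta$.
- $\rho\Vdash\neg\theta$ iff no extension of $\rho$ forces $\theta$.
- A conjunction that contains negation is forced iff both conjuncts are.
- A universal sentence that contains negation is forced iff all its instances are.

An extended sentence is *valid* if $\top$ forces it.

For negation-free $\theta$, we have $\rho\Vdash\neg\theta$ iff $\rho$ is incompatible with $\theta$, as intended. If they are compatible, the extension $\rho\land\theta$ forces $\theta$. If they are not, a position forcing $\theta$ is incompatible with $\rho$, and so cannot extend it.

**Definition 6.** A model is *decisive* if every cathoristic sentence false in it is incompatible with some cathoristic sentence true in it.

### 7.2 Decisive models and true arithmetic

**Theorem 5.** *Every satisfiable sentence has a decisive model, and $\phi\models_I\psi$ iff every decisive model of $\phi$ satisfies $\psi$. So restricting to decisive models preserves incompatibility and restores Brandom's constraint.*

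**Theorem 6.** *The set of valid extended sentences is many-one equivalent to true arithmetic.*

Both rest on the following lemma, proved in Section 7.3.

**Lemma 10.** *Let $\rho$ be a position.*

1. *If $\rho\not\Vdash\theta$, then some extension of $\rho$ forces $\neg\theta$.*
2. *There is a decisive model of $\rho$ in which every extended sentence forced by $\rho$ is true, with $\neg$ read classically.*

*Proof of Theorem 5.* The first claim is part of Lemma 10. Let $\phi\models_I\psi$, and let $\mathfrak M$ be a decisive model of $\phi$. If $\psi$ were false in $\mathfrak M$, some true sentence would be incompatible with $\psi$, and hence with $\phi$, which is impossible.

Conversely, let $\xi$ be compatible with $\phi$ but not with $\psi$. Then a decisive model of $\phi\land\xi$ falsifies $\psi$. ∎

*Proof of Theorem 6.* Being a position, extension and $\models_I$ are all definable in $\mathbb N$. From an extended formula $\theta(\bar x)$, Definition 5 therefore computes a definition in $\mathbb N$ of $\{(\rho,\bar a)\mid\rho\Vdash\theta(\bar a)\}$. So validity reduces to true arithmetic.

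For the converse, consider a decisive model of the sentence $\Phi$ of Lemma 9. By (3), $\nu(b)$ is false there when $|b|$ is standard. By (4) and decisiveness, it is true when $|b|$ is non-standard. So $\neg\nu$ defines the actions of standard value.

Let $\chi$ be an arithmetical sentence, written with $\neg$, $\land$ and $\forall$. Form $\chi^*$ by applying $\#$ to its atomic formulae and relativising its quantifiers to $\neg\nu$. In every decisive model of $\Phi$, the sentence $\chi^*$ is true iff $\mathbb N\models\chi$. We claim that

$$\mathbb N\models\chi\quad\text{iff}\quad\neg(\Phi\land\neg\chi^*)\text{ is valid.}$$

If $\mathbb N\models\chi$, then no decisive model satisfies $\Phi\land\neg\chi^*$. By Lemma 10(2), no position forces it, so its negation is valid.

If $\mathbb N\not\models\chi$, then $\Phi\not\Vdash\chi^*$ by Lemma 10(2). By Lemma 10(1), some extension of $\Phi$ forces $\neg\chi^*$, and hence forces $\Phi\land\neg\chi^*$. So the negation is not valid. ∎

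### 7.3 Proof of Lemma 10

By induction on $\theta$, forcing persists under extension. No position forces both $\theta$ and $\neg\theta$, since each position extends itself. We prove (1) by induction on $\theta$.

*Case: $\theta$ is negation-free.* Some $\xi$ is compatible with $\rho$ and incompatible with $\theta$. Then $\rho\land\xi$ forces $\neg\theta$.

*Case: $\theta=\neg\theta'$.* Some extension of $\rho$ forces $\theta'$. By persistence, none of its extensions forces $\theta$.

*Remaining cases.* Some conjunct or instance $\theta'$ of $\theta$ is not forced by $\rho$. By the induction hypothesis, an extension of $\rho$ forces $\neg\theta'$, and none of its extensions forces $\theta$.

For (2), build a chain of extensions $\rho=\rho_0,\rho_1,\dots$ such that each of the following countably many requirements is met by some $\rho_i$.

- For each extended sentence $\theta$: it forces $\theta$ or $\neg\theta$.
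- For each universal sentence containing negation: it forces that sentence, or the negation of an instance.
- For each cathoristic sentence: it entails that sentence, or is incompatible with it.
- For each cathoristic sentence $\exists x.\theta$: it entails an instance of $\theta$, or is incompatible with $\exists x.\theta$.

Any position has an extension meeting a given requirement. For the first two kinds, use (1). For the last two, conjoin the sentence, or an instance of it, if that can be done consistently.

Let $G$ be the set of cathoristic sentences entailed by some $\rho_i$, and let $\mathfrak M$ be the least model of the ground atoms in $G$. The set $G$ contains all instances of its universal members, and some instance of each existential member. By induction on normal forms, $\mathfrak M$ satisfies $G$. A cathoristic sentence outside $G$ is incompatible with some $\rho_i\in G$. So $\mathfrak M$ is decisive, and its true cathoristic sentences are exactly the members of $G$.

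Finally, an extended sentence is true in $\mathfrak M$ iff some $\rho_i$ forces it. For negation-free sentences, members of $G$ are eventually forced, and so are the negations of non-members. The inductive steps follow from persistence and the first two kinds of requirement. ∎

## 8 Related work

### 8.1 Incompatibility semantics

The language, its models and the propositional form of our question come from Evans and Berger [7]. Lemma 4 adapts their first-order translation. The formulae $\overline\alpha$ are quantified versions of their negation relative to a finite set of actions [7, §9].

Incompatibility entailment is due to Brandom [3], and Peregrin [16] studies the logics it supports. Brandom already describes his semantics as holistic and non-compositional, while holding that it can be projected recursively from simpler to more complex sentences. Fermüller [8], and Fermüller and Hafner [9], criticise that position. Theorem 1 exhibits a more basic failure: with the incompatibility relation held fixed, sentences of equal content cannot be substituted for each other. We know of no earlier analysis of incompatibility entailment for quantified cathoristic logic.

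### 8.2 Full abstraction

Comparing expressions by their behaviour in contexts, and proving full abstraction by defining enough tests, are standard methods [6, 15]. In our setting the observable behaviour is unsatisfiability. Replacing disjunction by a conditional operation is familiar from discriminator varieties [4].

### 8.3 Forcing and positive model theory

Lemma 2 is the easy half of Lyndon's preservation theorem [14]. Lemma 10 is the usual construction of a generic model [1, 11]. Decisive models resemble the existentially closed models of positive logic [2], except that our positive sentences may contain universal quantifiers.

It is known that existentially closed structures can define the standard numbers, and that forcing theories can be as hard as true arithmetic [10]. Theorem 6 follows that pattern. Its new ingredient is Lemma 9, which detects standardness by gluing and works against all cathoristic sentences, whatever their quantifier prefix.

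### 8.4 Feature logic and dependence

Quantification over actions resembles Treinen's first-class features, whose first-order theory is undecidable [19]. Our function tables resemble the encodings used for Henkin quantifiers in the empty vocabulary [20].

Ciardelli and Kontinen [5] show that inquisitive first-order logic is not axiomatisable, using a sentence that expresses finiteness on a suitable class of models. Cathoristic sentences, by contrast, all have first-order translations, and their ordinary entailment is r.e. The extra complexity comes from Brandom's quantification over incompatible sentences.

## 9 Open problems

**Width one.** Most of the knowledge representation examples in [7] use only singleton tantum operators. Our conditional needs two alternatives, so Theorems 2 and 4 do not cover the fragment of width 1. Which models characterise its contextual entailment, and is that relation r.e.?

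**Decisive models.** Tightness is a condition on trees, whereas decisiveness is defined through the language. Is there a structural description of a class of models whose entailment relation is $\models_I$?

## A Omitted proofs

### A.1 Proof of Lemma 1

Rename bound variables apart. A state has at most one successor for each action, and $\Sigma$ is non-empty. So $\langle t\rangle$ distributes over $\land$ and commutes with both quantifiers. Push the modalities inwards, then move the quantifiers to the front. ∎

### A.2 Proof of Lemma 2

Conversion to normal form remains valid after renaming actions, so we use induction on the prefix of a normal form. The quantifier-free case is the hypothesis. Renaming sends the instance of $\phi$ at $a$ to the instance of $\pi\phi$ at $\pi a$. This gives the step for $\exists$. Since $\pi$ is surjective, it also gives the step for $\forall$. ∎

### A.3 Proof of Lemma 3

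Suppose $wa\in T$ and $\langle w\rangle!A\in G$. Then $wa$ is a prefix of the word of some atom in $G$. These two atoms have a common model, so $a\in A$. Hence $\mathsf{out}(w)\subseteq\lambda(w)$, and $(T,\lambda)$ is a model. It satisfies $G$ by construction.

Any model of $G$ contains $T$, and its label at $w\in T$ is contained in $\lambda(w)$. Apply Lemma 2 with $\pi$ the identity. ∎

### A.4 Proof of Lemma 4

Put the two sentences in normal form, with atoms of length at most $d$. Take a constant for each action that occurs. For each $n\le d$, take an $n$-ary predicate $P_n$ and an $(n+1)$-ary predicate $L_n$. For a word $w$ of length $n$, translate $\langle w\rangle$ as $P_n(w)$, and $\langle w\rangle!A$ as

$$P_n(w)\land\forall y.\Big(L_n(w,y)\to\bigvee_{t\in A}y=t\Big).$$

Consider the recursive first-order theory which says that the universe is infinite, the constants are distinct, $P_0$ holds, and

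$$P_{n+1}(\bar x,y)\to P_n(\bar x)\land L_n(\bar x,y)\qquad(n<d).$$

Every cathoristic model gives a model of this theory that agrees with it on the translated atoms.

Conversely, take a countable model of the theory, and identify its universe with $\Sigma$ so that constants denote themselves. Read $T$ from the $P_n$ and $\lambda$ from the $L_n$, replacing each infinite label by $\Sigma$. The replacement changes the truth value of no atom. By the Löwenheim–Skolem and completeness theorems, entailment is therefore r.e.

For $k$-tight models, add the converses of the implications above. Also add that, for $\bar x$ in $P_n$, the set $\{y\mid L_n(\bar x,y)\}$ is the whole universe or has at most $k$ elements. When recovering a tree, give each word of length $d$ all its permitted successors, each labelled $\emptyset$. The result is $k$-tight, and atoms of length at most $d$ are unaffected. ∎
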